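# PROJECTION KERNEL DESIGN WITH DECODER SIDE INFORMATION: THE LIMITS OF EFFICIENT APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well polynomial-time algorithms can design a projection kernel for minimum mean-squared error (MMSE) reconstruction when the decoder has side information. Signal and side information follow a joint Gaussian mixture model (GMM) with $K$ classes, the conditional covariances of the signal have rank at most $s$, and the kernel has $m$ rows, where $m\ge s\ge1$ are fixed. If the side information identifies the class, the worst-case approximation threshold is $m/(m-s-1)$ for $m\ge s+2$, is asymptotically $\frac m2\ln K$ for $m=s+1$, and lies between $K^{1-\varepsilon}$ and $O(K)$ for $m=s$. A randomized algorithm gives the upper bounds at every noise level, and the lower bounds are NP-hardness results. For arbitrary joint GMMs of rank at most $s$ and $m\ge s+3$, the threshold $m/(m-s-1)$ persists in the low-noise limit.

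*Index Terms*— Kernel design, side information, Gaussian mixture models, semidefinite relaxation, hardness of approximation.

## I. INTRODUCTION

A signal drawn from a low-rank GMM can be recovered from few linear measurements [2], and from fewer still if the decoder observes a correlated signal [3]. Since the prior is known, the kernel that takes these measurements can be optimized instead of being drawn at random [2], [4], [5].

Chen, Renna and Rodrigues [1] study MMSE-optimal kernels with side information. If $s$ is the largest rank of a class covariance conditioned on the side information, they show that the MMSE vanishes with the noise when $m\ge s+1$, and only if $m\ge s$. These conditions are the same whether or not the encoder also sees the side information. In their experiments design brings a large gain, and informing the encoder brings little. Their kernels are found numerically, with no bound on the distance from optimality.

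This leaves the following question:

- *How close to the optimal MMSE can an efficient algorithm come when only the decoder has the side information?*

We answer it for all fixed $m\ge s\ge1$ when the side information identifies the class. An informed encoder then solves its design problem exactly by water-filling. An uninformed encoder faces an NP-hard problem, which admits a constant-factor approximation only from $m=s+2$ onwards, one measurement beyond the sufficient condition of [1]. Even there, it is NP-hard to decide whether design gains anything appreciable over a random kernel. We also show what survives when the class is not identified.

Our algorithm is a semidefinite relaxation with Gaussian randomization, as in multicast beamforming [6], [7]. The inverse Wishart moment in its analysis is familiar from randomized low-rank approximation [8]. Our reduction follows Guruswami et al. [9] and Briët, Regev and Saket [10], and Lemma 4 is a scale-free form of their decoding argument.

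The closest sharp hardness results that we know are those of Ebrahimnejad, Nagda and Oveis Gharan [11], for $2\to q$ "norms" with $-1<q<2$, and of Peregudin [12], for power means of volumes in a common subspace. Their thresholds are constants. At and below a critical power, [12] excludes every constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our objective is the trace of an inverse matrix, and its Gaussian moment is infinite for $m\le s+1$. In that range we find how the threshold grows with $K$, including its leading constant at $m=s+1$. The main new tool is a comparison with the Wishart law that remains sharp arbitrarily close to singular matrices (Lemma 2).

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\preceq$ is the positive semidefinite order, and $(A;B)$ stacks $A$ above $B$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may change from line to line.

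## II. MODEL

The decoder observes side information $x_2$ and

$$y=\Phi x_1+w,\qquad x_1\in\mathbb R^n,\quad \Phi\in\mathbb R^{m\times n},\quad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $m\le n$ and $w$ is independent of $(x_1,x_2)$. The pair $(x_1,x_2)$ follows a joint GMM. We merge the two class labels of [1] into one label $k\in\{1,\dots,K\}$, of probability $p_k>0$.

Given $k$ and $x_2$, the signal is Gaussian. Its mean $\mu_k(x_2)$ is affine in $x_2$, and its covariance is the generalized Schur complement

$$\Sigma_k=\Sigma_{x_1}^{(k)}-\Sigma_{x_{12}}^{(k)}\big(\Sigma_{x_2}^{(k)}\big)^\dagger\Sigma_{x_{21}}^{(k)}=F_kF_k^T.$$

In the notation of [1], $\operatorname{rank}\Sigma_k=r_x^{(k)}-r_{x_2}^{(k)}$. The model has *rank at most $s$* if every $\Sigma_k$ does.

Write $\mathrm{MMSE}(\sigma^2,\Phi)=\mathbb E\|x_1-\mathbb E[x_1|y,x_2]\|^2$. With side information at the decoder only, the design problem of [1] is

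$$\mathrm{MMSE}_{\rm d}^{\rm opt}(\sigma^2)=\min_{\|\Phi\|^2\le m}\mathrm{MMSE}(\sigma^2,\Phi).\tag{2}$$

We call the side information *identifying* if the affine supports of $x_2$ under the $K$ classes are pairwise distinct. This is the generic situation when the covariances of $x_2$ are singular. The class is then almost surely the one whose support has least dimension among those containing $x_2$. Hence $\mathrm{MMSE}(\sigma^2,\Phi)=M(\sigma^2,\Phi^T\Phi)$, where

$$M(\sigma^2,Q)=\sigma^2\sum_kp_k\operatorname{tr}\!\big[F_k^TF_k\,(F_k^TQF_k+\sigma^2I)^{-1}\big].\tag{3}$$

For a general joint GMM, (3) is the error of a decoder that is told the class, so it is a lower bound on the MMSE.

Dropping the condition $\operatorname{rank}Q\le m$ gives

$$M^{\rm rel}(\sigma^2)=\min\{M(\sigma^2,Q):Q\succeq0,\ \operatorname{tr}Q\le m\},\tag{4}$$

which is a semidefinite program by Schur complements. For rank at most $s$, the choice $Q=(m/n)I$ shows that $M^{\rm rel}(\sigma^2)\le\sigma^2ns/m$.

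In all complexity statements $m$, $s$ and $\varepsilon$ are fixed, $n$ and $K$ may grow, and the model and $\sigma^2$ are given by rational numbers. We write "poly" for a polynomial in the input length.

## III. APPROXIMATION THRESHOLD ANALYSIS

For a small $\varepsilon>0$ and a suitable constant $C=C(m,\varepsilon)$, define two factors.

| Measurements | $\Gamma^+$ (achievable) | $\Gamma^-$ (hard) |
|---|---|---|
| $m\ge s+2$ | $(1+\varepsilon)\dfrac{m}{m-s-1}$ | $(1-\varepsilon)\dfrac{m}{m-s-1}$ |
| $m=s+1$ | $(1+\varepsilon)\dfrac m2\ln K+C$ | $(1-\varepsilon)\dfrac m2\ln K$ |
| $m=s$ | $CK$ | $K^{1-\varepsilon}$ |

**Theorem 1:** Let $m\ge s\ge1$. There is a randomized polynomial-time algorithm that takes a model of rank at most $s$ with identifying side information and any $\sigma^2>0$, and returns with probability at least $2/3$ a feasible kernel $\hat\Phi$ such that

$$\mathrm{MMSE}(\sigma^2,\hat\Phi)\le\Gamma^+M^{\rm rel}(\sigma^2)\le\Gamma^+\,\mathrm{MMSE}_{\rm d}^{\rm opt}(\sigma^2).$$

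*Proof:* Given in Appendix B. ∎

**Theorem 2:** Let $m\ge s\ge1$. Given a model of rank at most $s$ with identifying side information and a number $\sigma_0^2>0$, it is NP-hard to distinguish the following cases:

(a) every $\Sigma_k$ has rank $s$, and $\mathrm{MMSE}_{\rm d}^{\rm opt}(\sigma^2)\le(1+\varepsilon)\,\sigma^2ns/m$ for all $\sigma\le\sigma_0$;

(b) $\mathrm{MMSE}_{\rm d}^{\rm opt}(\sigma^2)\ge\Gamma^-\,\sigma^2ns/m$ for all $\sigma\le\sigma_0$.

*Proof:* Given in Appendices C and D. ∎

Since $\varepsilon$ is arbitrary, neither the constants $m/(m-s-1)$ and $m/2$ nor the exponent of $K$ in Theorem 1 can be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On the same models, an encoder that sees $x_2$ knows the class, and it obtains its optimal kernel by water-filling on $\Sigma_k$ [2, Theorem 4].

Theorem 2 also bears on the comparison between designed and random kernels. Let $m\ge s+2$, and let $\Phi$ have independent $\mathcal N(0,1/n)$ entries. Least-squares decoding gives $\mathbb E\,\mathrm{MMSE}(\sigma^2,\Phi)\le\sigma^2ns/(m-s-1)$. When all ranks equal $s$, this is asymptotically an equality as $\sigma\to0$, by monotone convergence in (3). It is therefore NP-hard to tell whether the low-noise gain of design over this random kernel is at least $\frac{m}{(1+\varepsilon)(m-s-1)}$ or at most $\frac1{1-\varepsilon}$.

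We next drop the assumption that the class is identified.

**Theorem 3:** Consider arbitrary joint GMMs.

(i) Let the rank be at most $s$, with $s\ge1$ and $m\ge s+3$. Then $\mathcal D^\star=\lim_{\sigma\to0}\mathrm{MMSE}_{\rm d}^{\rm opt}(\sigma^2)/\sigma^2$ exists. A randomized polynomial-time algorithm, followed by a sufficiently small random perturbation having a density, gives with probability at least $2/3$ a feasible kernel with

$$\lim_{\sigma\to0}\frac{\mathrm{MMSE}(\sigma^2,\hat\Phi)}{\sigma^2}\le(1+\varepsilon)\frac m{m-s-1}\,\mathcal D^\star .$$

Approximating $\mathcal D^\star$ within any constant factor smaller than $m/(m-s-1)$ is NP-hard, even when there is no side information.

(ii) For every $m\ge1$, approximating (2) at a prescribed noise level within a factor $2^{\rm poly}$ is NP-hard, for every polynomial and even when all $\Sigma_k=0$.

*Proof:* Given in Appendix E. ∎

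Part (i) covers the low-noise design problem of [2]. Part (ii) shows that Theorem 1 fails without its hypothesis on the side information, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## IV. EXAMPLES

### IV-A. Lines in the plane

Take $m=s=1$ and $n=2$, with identifying side information and $K\ge2$ equiprobable classes supported on equally spaced lines. For a unit kernel at a suitably measured angle $\theta$,

$$\lim_{\sigma\to0}\frac{\mathrm{MMSE}(\sigma^2,\Phi)}{\sigma^2}=\frac1K\sum_{k=1}^K\frac1{\sin^2(\theta+k\pi/K)}=\frac K{\sin^2K\theta}\ge K.$$

On the other hand, $M^{\rm rel}\le2\sigma^2$. The gap between (2) and (4) is thus linear in $K$ already in the plane.

### IV-B. Conditional rank two

The synthetic experiment of [1] has $s=2$. Its side information has rank 3 in dimension 6, and is identifying whenever the supports are distinct. For identifying models with $s=2$, the threshold at $m=3$, where [1] observes the phase transition, is $\frac32\ln K$. At $m=4,5,6$ it is $4$, $5/2$ and $2$, or about 6, 4 and 3 dB. These are worst-case values for growing $n$ and $K$, and they do not say that the four-class instance of [1] is difficult.

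## V. CONCLUSIONS

When the side information identifies the class, withholding it from the encoder turns water-filling into an NP-hard problem. The approximation threshold is nearly linear in $K$ at $m=s$, is $\frac m2\ln K$ at $m=s+1$, and is $m/(m-s-1)$ beyond. A Gaussian kernel whose covariance solves (4) attains all three.

We have not determined the threshold for $m<s$. Nor have we determined the low-noise threshold for non-identifying side information when $m\le s+2$.

## APPENDIX

Put $d=m-s+1$, and let $\eta$ be the reciprocal of a large integer, chosen in terms of $\varepsilon$ and $m$.

### A. Wishart estimates

For $X\in\mathbb R^{m\times s}$ let $f_\tau(X)=\operatorname{tr}(X^TX+\tau I)^{-1}$. Let $G$ be an $m\times s$ standard Gaussian matrix and $H=G^TG/m$. By orthogonal invariance, $\mathbb E(H+\tau I)^{-1}=g(\tau)I$ for a decreasing scalar function $g$.

**Lemma 1:** We have $\mathbb P(\lambda_{\min}(H)\le\theta)\le C\theta^{d/2}$. As $\tau\to0$,

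$$g(\tau)\to\frac m{m-s-1}\ \ (d\ge3),\qquad g(\tau)\sim\frac m2\ln\frac1\tau\ \ (d=2),\qquad g(\tau)=\Theta(\tau^{-1/2})\ \ (d=1).$$

Moreover, if $S\succeq0$ and $\operatorname{tr}S=m$, then

$$\mathbb Ef_\tau(S^{1/2}G/\sqrt m)\ge s\,g(\tau).\tag{5}$$

*Proof:* Regress the first column of $G$ on the others. The squared residual $\chi$ has law $\chi^2_d$ and is independent of the coefficient vector $u$, and $(H^{-1})_{11}=m/\chi$. A union bound over the diagonal of $H^{-1}$ gives the first claim.

The reciprocal of $[(H+\tau I)^{-1}]_{11}$ is $\min\{z^T(H+\tau I)z:z_1=1\}$. It lies between $\chi/m+\tau$ and $\chi/m+\tau(1+\|u\|^2)$. With $g_0(\tau)=\mathbb E(\chi/m+\tau)^{-1}$ we get, for every $t>1$,

$$\mathbb P(1+\|u\|^2\le t)\,g_0(t\tau)\le g(\tau)\le g_0(\tau).$$

The $\chi^2_d$ density gives the stated asymptotics for $g_0$, and taking $t$ large transfers them to $g$.

The left side of (5) is convex in $S$ and invariant under orthogonal conjugation. It is therefore smallest at $S=I$. ∎

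### B. Proof of Theorem 1

Let $Q=\Psi^2$ solve (4), with $\Psi\succeq0$. Since $M$ is nonincreasing in $Q$, we may take $\operatorname{tr}Q=m$. Draw an $m\times n$ standard Gaussian matrix $G_0$ and set

$$N=\|G_0\Psi\|^2/m^2,\qquad\hat\Phi=G_0\Psi/\sqrt{mN}.$$

Then $\|\hat\Phi\|^2=m$ and $\mathbb EN=1$.

Let $V_k$ have $s$ orthonormal columns whose span contains the range of $\Psi F_k$. For $x\sim\mathcal N(0,\Sigma_k)$, let $W_k$ be the Wiener filter that estimates $x$ from $V_k^T\Psi x$ in white noise of variance $\sigma^2$. Then $M^{\rm rel}=a+b$, where

$$a=\sum_kp_k\,\mathbb E\|x-W_kV_k^T\Psi x\|^2,\qquad b=\sigma^2\sum_kp_k\|W_k\|^2 .$$

Consider the following decoder for $\hat\Phi$. In class $k$ it removes the conditional mean and applies the pseudoinverse of $G_0V_k/\sqrt{mN}$. This yields $V_k^T\Psi x$ in noise of covariance $\sigma^2NH_k^{-1}$, where $H_k=(G_0V_k)^TG_0V_k/m$ has the law of $H$. It then applies $W_k$. Consequently

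$$M(\sigma^2,\hat\Phi^T\hat\Phi)\le a+N\ell_0,\qquad\text{where }\ \ell_\tau=\sigma^2\sum_kp_k\operatorname{tr}\big[W_k(H_k+\tau I)^{-1}W_k^T\big].$$

By Lemma 1 we can choose $\theta=c(\eta/K)^{2/d}$ so that, with probability at least $1-\eta/4$, all $H_k\succeq\theta I$. On that event $\ell_0\le(1+\eta)\ell_\tau$ for $\tau=\eta\theta$.

The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{N\ell_\tau}\le\sqrt{g(\tau)b}$. By Markov's inequality, $N\ell_\tau\le(1+\eta)^2g(\tau)b$ with probability at least $\eta/2$. Hence, with probability at least $\eta/4$,

$$M(\sigma^2,\hat\Phi^T\hat\Phi)\le\max\{1,(1+\eta)^3g(\tau)\}\,M^{\rm rel}.$$

By Lemma 1 this factor is at most $\Gamma^+$ for small $\eta$. The algorithm makes $O(1/\eta)$ draws and keeps the best according to (3).

Unless it vanishes identically, (3) is at least $2^{-\rm poly}$ and is $2^{\rm poly}$-Lipschitz on the feasible set. Polynomially many bits therefore suffice for solving (4) and for sampling. ∎

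### C. A test distribution

Draw an $m\times m$ matrix with density proportional to $(\eta^2/4-\|O^TO-I\|^2)_+^{2m^2+1}$. Rescale it by a constant so that the resulting matrix $O$ satisfies $\mathbb E\,O^TO=I$. Its law is invariant under left and right multiplication by orthogonal matrices, its entries are uncorrelated with variance $1/m$, and $O^TO\succeq(1-\eta)I$. Let $U$ consist of its first $s$ columns.

For integers $R,J\ge1$ put

$$T=(U_1;\dots;U_R;Z).$$

The blocks are independent, each $U_i$ is a copy of $U$, and $Z\in\mathbb R^{Jm\times s}$ has independent $\mathcal N(0,1/m)$ entries. Thus $\mathbb E\|T\|^2=s(R+J)$. For a matrix $A=(A_1,\dots,A_R,A_0)$ with $m$ rows and matching blocks, define

$$h_\tau(A,T)=\operatorname{tr}\big[Z^TZ\,((AT)^TAT+\tau I)^{-1}\big].$$

Call $A$ *$\delta$-flat* if $\|A\|^2=m$ and $\|A_i\|\le\delta$ for $1\le i\le R$.

If $A$ selects a single block $U_i$, then $AT$ is always well conditioned. A flat $A$, in contrast, does essentially no better than a Gaussian matrix, however small $\tau$ is.

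**Lemma 2:** There is $\delta=\delta(m,s,\eta)>0$ such that, for all $R,J$, all $\delta$-flat $A$ and all $0<\tau\le\delta$,

$$\mathbb Eh_\tau(A,T)\ge(1-\eta)(J-1)\,s\,g(\tau).$$

*Proof:* Let $\Pi$ be an orthogonal projection of rank $(J-1)m$ with $A_0\Pi=0$. Then $\Pi Z$ is independent of $AT$. Also $Z^TZ\succeq Z^T\Pi Z$ and $\mathbb EZ^T\Pi Z=(J-1)I$. Hence $\mathbb Eh_\tau\ge(J-1)\mathbb Ef_\tau(AT)$.

If the lemma fails, there is therefore a sequence of choices of $(R,J,A,\tau)$ along which $\tau\to0$, $\max_{i\ge1}\|A_i\|\to0$, and

$$\mathbb Ef_\tau(AT)<(1-\eta)\,s\,g(\tau).\tag{6}$$

We suppress the sequence index. After an orthogonal change of rows, write $A=S^{1/2}B$, where $BB^T=I$ and $S$ is diagonal with nonincreasing entries and trace $m$. Put $Y=BT$, so that $\mathbb E\|Y\|^2=s$. Passing to a subsequence, we have $S\to S_\infty$ and $Y\to Y_\infty$ in law. Let $\rho=\operatorname{rank}S_\infty\ge1$.

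*Step 1: the densities converge uniformly.* Let $\varphi$ be the characteristic function of $U$. It equals $1-\|\xi\|^2/(2m)+O(\|\xi\|^4)$ near zero and has modulus less than one elsewhere. It is $O(\|\xi\|^{-2m^2})$ at infinity, because $O$ has a compactly supported $C^{2m^2}$ density. So for a small $c>0$,

$$|\varphi(\xi)|\le(1+c\|\xi\|^2)^{-m^2}.$$

The characteristic function of $Y$ is

$$\psi(\xi)=e^{-\|B_0^T\xi\|^2/(2m)}\prod_{i=1}^R\varphi(B_i^T\xi).$$

Since $\sum_{i\ge0}\|B_i^T\xi\|^2=\|\xi\|^2$, we obtain $|\psi(\xi)|\le(1+c\|\xi\|^2)^{-m^2}$, which is integrable on $\mathbb R^{m\times s}$. By Fourier inversion and dominated convergence, the densities of $Y$ converge uniformly to a continuous density $q$ of $Y_\infty$.

*Step 2: the first $\rho$ rows of $Y_\infty$ have independent $\mathcal N(0,1/m)$ entries and are independent of the other rows.* Split $\xi=\xi'+\xi''$ into its first $\rho$ rows and the rest. Set $\alpha_i=B_i^T\xi'$ and $\beta_i=B_i^T\xi''$. Then $\sum_{i\ge0}\langle\alpha_i,\beta_i\rangle=0$, and $\max_{i\ge1}\|\alpha_i\|\le\omega$ for some positive $\omega\to0$.

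The set $\mathcal I=\{i\ge1:\|\beta_i\|>\omega^{1/4}\}$ has $O(\omega^{-1/2})$ elements, so $\sum_{i\in\mathcal I}\|\alpha_i\|\to0$. As $\varphi$ is Lipschitz, deleting $\alpha_i$ from the factors indexed by $\mathcal I$ changes $\psi(\xi)$ by $o(1)$.

By the expansion of $\varphi$ at zero, the other factors multiply to

$$\exp\Big(-\frac1{2m}\sum_{i\notin\mathcal I}\|\alpha_i+\beta_i\|^2+o(1)\Big)=\exp\Big(-\frac{\|\xi'\|^2}{2m}-\frac1{2m}\sum_{i\notin\mathcal I}\|\beta_i\|^2+o(1)\Big).$$

The same expansion applies to $\psi(\xi'')$. Hence $\psi(\xi)=e^{-\|\xi'\|^2/(2m)}\psi(\xi'')+o(1)$, which proves the claim.

*Step 3: the case $d\ge3$.* By Step 2, $AT\to S_\infty^{1/2}G/\sqrt m$ in law. For fixed $\tau'>0$, the function $f_{\tau'}$ is bounded and continuous, and eventually $f_\tau\ge f_{\tau'}$. So (5) gives $\liminf\mathbb Ef_\tau(AT)\ge s\,g(\tau')$. Letting $\tau'\to0$ contradicts (6).

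*Step 4: the case $d\le2$ and $\rho=m$.* Now $q$ is the density of $G/\sqrt m$. For fixed $t$, Step 1 gives

$$\mathbb Ef_\tau(AT)\ge(1-o(1))\,\mathbb E\big[f_\tau(S^{1/2}G/\sqrt m)\,\mathbf 1\{\|G\|\le t\}\big].$$

Both factors inside the expectation are nonincreasing in $\|G\|$, which is independent of $G/\|G\|$. By Chebyshev's association inequality and (5), the expectation is at least $\mathbb P(\|G\|\le t)\,s\,g(\tau)$. A large $t$ contradicts (6).

*Step 5: if $d\le2$ and $\rho<m$, then $q$ is positive at some matrix of rank less than $s$.* Here the last rows of $Y_\infty$ need not be Gaussian. By Step 2, $q$ is the product of a Gaussian density for the first row and a continuous density $q'$ for the remaining rows $Y'$. Take the first row to be zero. If $d=1$, any $Y'$ with $q'(Y')>0$ will do.

If $d=2$, then $Y'$ is $s\times s$, and we need a singular $Y'$ with $q'(Y')>0$. Extend $T$ to a matrix $\tilde T$ with $m$ columns, using the full matrices $O_i$ and one more Gaussian column. Let $\tilde Y$ consist of the last $s$ rows of $B\tilde T$. By right invariance, $Y'$ has the law of $\tilde Y\Theta$, where $\Theta$ is an independent, uniformly random $m\times s$ matrix with orthonormal columns.

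With probability at least $1/2$ we have $\|\tilde Y\|^2\le2s$. Being $s\times(s+1)$, the matrix $\tilde Y$ has a unit null vector. The range of $\Theta$ is a uniformly random hyperplane, and it passes within distance $t$ of that vector with probability at least $ct$. Thus, for small $t$, the compact set

$$\mathcal K_t=\{Y':\|Y'\|^2\le2s,\ \lambda_{\min}(Y'^TY')\le t^2\}$$

has probability at least $ct$ along the whole sequence. Since it is closed, the same holds in the limit.

The volume of $\mathcal K_t$ is at most $Ct$, by the first claim of Lemma 1 for square matrices. So $\max_{\mathcal K_t}q'\ge c/C$. Letting $t\to0$ and using continuity gives the required singular matrix.

*Step 6: the case $d\le2$ and $\rho<m$.* Perturb the matrix from Step 5, within the matrices of rank less than $s$, so that its leading $(s-1)\times(s-1)$ block is invertible and $q$ is still positive there. Nearby we have smooth coordinates

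$$Y=\big(Y_0,\ Y_0u+(0;z)\big),\qquad Y_0\in\mathbb R^{m\times(s-1)},\quad u\in\mathbb R^{s-1},\quad z\in\mathbb R^d,$$

in which that matrix has $z=0$. By Step 1, the density in these coordinates is eventually at least $c$ on a fixed box around it. Let the box have half-width $a$.

Fix $\theta\in(0,1)$. Eventually $S_{mm}\le m\theta^2$. Since $Y(-u;1)=(0;z)$ and $S\preceq mI$,

$$\lambda_{\min}(Y^TSY)\le m\,(z_1^2+\dots+z_{d-1}^2+\theta^2z_d^2).$$

Integrating over the box and rescaling $z_d$ gives

$$\mathbb Ef_\tau(AT)\ge\frac c\theta\int_{\|z\|\le\theta a}\frac{dz}{m\|z\|^2+\tau},$$

with $c$ independent of $\theta$. As $\tau\to0$, the integral is asymptotic to $\pi/\sqrt{m\tau}$ for $d=1$ and to $(\pi/m)\ln(1/\tau)$ for $d=2$. So $\liminf\mathbb Ef_\tau(AT)/g(\tau)\ge c/\theta$, and a small $\theta$ contradicts (6). ∎

Next we replace $T$ by a short list of matrices. The length of this list determines the dependence on $K$ in Theorem 2.

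**Lemma 3:** Fix $R$ and $J\ge2$, and put $\tau=1/\lceil L^{2(1-\eta)/d}\rceil$. For large $L$, one can construct rational matrices $T^1,\dots,T^L$, deterministically and in time polynomial in $L$, such that:

1. every block $U_i^l$ of $T^l$ satisfies $(U_i^l)^TU_i^l\succeq(1-2\eta)I$;
2. $\frac1L\sum_l\|T^l\|^2\le(1+\eta)s(R+J)$;
3. $\frac1L\sum_lh_\tau(A,T^l)\ge(1-2\eta)(J-1)\,s\,g(\tau)$ for every $\delta$-flat $A$.

*Proof:* The event $\|T\|>\ln L$ has probability $e^{-\Omega(\ln^2L)}$. It contributes $o(1)$ to the means of $\|T\|^2/\tau$ and of $h_\tau\le\|T\|^2/\tau$. Off this event, and for $\|A\|\le2\sqrt m$, both functions are Lipschitz in $(A,T)$ with constants polynomial in $L$.

The density of $(O_1,\dots,O_R,Z)$ is Lipschitz, and it is explicit up to constants computable by quadrature. Its dimension is fixed. A grid of mesh $L^{-C}$ therefore gives a rational distribution on polynomially many rational matrices satisfying property 1, under which these means change by $o(1)$, uniformly in $A$.

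As test functions take $\|T\|^2/\tau$ and the functions $h_\tau(A,\cdot)$ for $A$ in a grid of the same mesh in $\{\|A\|\le2\sqrt m\}$. Their number $N_0$ is polynomial in $L$, and their values lie in $[0,\Lambda]$ with $\Lambda=O(\tau^{-1}\ln^2L)$. Write $\bar h$ for the mean of a test $h$ under the discrete distribution, and put $\lambda=1/\lceil\ln L\rceil$.

Following the method of pessimistic estimators [13], choose $T^1,T^2,\dots$ in turn so that

$$\sum_h\sum_\pm\prod_l\frac{1\pm\lambda h(T^l)/\Lambda}{1\pm\lambda\bar h/\Lambda}$$

never increases. This is possible because a random choice preserves it in expectation. At the end, every product is at most $2N_0$. Taking logarithms and using $\ln(1\pm x)\ge\pm x/(1\pm\lambda)$ for $0\le x\le\lambda$, we get

$$\Big|\frac1L\sum_lh(T^l)-\bar h\Big|\le\lambda\bar h+\frac{2\Lambda\ln(2N_0)}{\lambda L}.$$

Lemma 1 gives $L\tau g(\tau)\ge cL^\eta$. Hence the last term is $o(g(\tau))$, and so also $o(1/\tau)$. This proves property 2. Property 3 follows from Lemma 2 on replacing $A$ by its nearest grid point. ∎

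### D. Proof of Theorem 2

We use the hardness of Smooth Label Cover [9], as stated in [10, Theorem 2.1]. An instance is a regular graph $(\mathcal V,\mathcal E)$ with a map $\pi_{ev}$ on $\{1,\dots,R\}$ for each edge $e$ and each endpoint $v$ of $e$. A labelling $(i_v)$ satisfies $e=\{u,v\}$ if $\pi_{eu}(i_u)=\pi_{ev}(i_v)$.

For all $\zeta,\gamma>0$ there are $t=t(\zeta)$ and $R=R(\zeta,\gamma)$ such that it is NP-hard to distinguish instances in which some labelling satisfies every edge (YES) from those in which every labelling satisfies less than a fraction $\zeta$ of the edges (NO). The instances have these properties:

- For every $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.
- Every fibre of every $\pi_{ev}$ has at most $t$ elements.
- Any fraction $\alpha$ of the vertices spans at least a fraction $\alpha^2/2$ of the edges.

Take $\delta$ from Lemma 2 and set, in this order,

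$$\kappa=\frac\delta{\sqrt m},\qquad\zeta=\frac{\eta^2\kappa^4}{64},\qquad\gamma=\frac{\eta^2\kappa^4}{1024\,t^4}.$$

Choose $J$ with $J-1\ge(1-\eta)(R+J)$. Call a family of matrices $A_v=(A_{v,1},\dots,A_{v,R},A_{v,0})$ *consistent* if

$$\sum_{i\in\pi_{eu}^{-1}(j)}A_{u,i}=\sum_{i\in\pi_{ev}^{-1}(j)}A_{v,i}\qquad\text{for all }e=\{u,v\}\text{ and all }j.\tag{7}$$

Put $a_v=\|A_v\|$, and call $v$ *peaked* if $\|A_{v,i}\|>\kappa a_v$ for some $i\ge1$.

**Lemma 4:** In a NO instance, every consistent family has less than a fraction $\eta$ of peaked vertices.

*Proof:* Suppose not. Define

$$\mathcal L_v=\{i\ge1:\|A_{v,i}\|>\kappa a_v/2\},\qquad\mathcal L'_v=\{i\ge1:\|A_{v,i}\|>\kappa a_v/(4t)\}.$$

These sets have at most $4/\kappa^2$ and $16t^2/\kappa^2$ elements. The fraction of edges $e$ with an endpoint $v$ at which $\pi_{ev}$ is not injective on $\mathcal L'_v$ is at most $\gamma(16t^2/\kappa^2)^2=\eta^2/4$. So at least a fraction $\eta^2/4$ of the edges join peaked vertices and have this injectivity at both ends.

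Take such an edge, with $a_v\ge a_u$. Choose $i$ with $\|A_{v,i}\|>\kappa a_v$ and put $j=\pi_{ev}(i)$. The other terms on the right of (7) have total norm at most $\kappa a_v/4$. Both sides therefore have norm greater than $3\kappa a_v/4\ge3\kappa a_u/4$.

On the left, at most one index lies in $\mathcal L'_u$, and the others contribute at most $\kappa a_u/4$. Hence some index in $\mathcal L_u$ is mapped to $j$.

Now label each peaked vertex $v$ uniformly and independently from $\mathcal L_v$. In expectation this satisfies a fraction at least $(\eta^2/4)(\kappa^2/4)^2=\zeta$ of the edges, a contradiction. ∎

*The model.* Let $\nu=|\mathcal V|$, which we may assume is large. Apply Lemma 3 with $L=\nu^{1/\eta}$. Put $n=\nu(R+J)m$, with one block of $(R+J)m$ coordinates per vertex, and let $E_v$ embed block $v$ in $\mathbb R^n$.

Condition (7) says that each row of $(A_v)_{v\in\mathcal V}$ lies in a certain subspace of $\mathbb R^n$. Let $P$ be the orthogonal projection onto this subspace. It is rational and computable in polynomial time.

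There are $K=\nu L=L^{1+\eta}$ equiprobable classes $(v,l)$. In class $(v,l)$ the signal has mean zero and covariance factor

$$F_{v,l}=PE_vT^l.$$

In the $k$-th class, $x_2$ is $(1,k)^T$ times an independent standard normal variable. The side information is thus identifying, and the rank is at most $s$. Set $\sigma_0^2=\eta\tau/\nu$.

Let $Z^l$ be the last block of $T^l$. Since (7) leaves the blocks $A_{v,0}$ free,

$$(Z^l)^TZ^l\preceq F_{v,l}^TF_{v,l}\preceq(T^l)^TT^l.\tag{8}$$

For a feasible $\Phi$, write $\sqrt\nu\,\Phi P=(A_v)_v$. This family is consistent, and the numbers $e_v=\|A_v\|^2/m$ have average at most one. By (3),

$$\mathrm{MMSE}(\sigma^2,\Phi)=\frac{\sigma^2\nu}K\sum_{v,l}\operatorname{tr}\Big[F_{v,l}^TF_{v,l}\big((A_vT^l)^TA_vT^l+\nu\sigma^2I\big)^{-1}\Big].\tag{9}$$

*YES instances.* Given a satisfying labelling, let $A_{v,i_v}=I$ and let all other blocks vanish. This family is consistent, so it arises from the feasible kernel $\Phi=(A_v)_v/\sqrt\nu$. We have $A_vT^l=U^l_{i_v}$, and in particular every class has rank $s$. By (8), (9) and Lemma 3,

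$$\mathrm{MMSE}(\sigma^2,\Phi)\le\frac{1+\eta}{1-2\eta}\,\sigma^2\nu s(R+J)=\frac{1+\eta}{1-2\eta}\,\frac{\sigma^2ns}m.$$

For small $\eta$ this is case (a).

*NO instances.* Let $\Phi$ be feasible and $\sigma\le\sigma_0$. If $v$ is not peaked, then $A_v=\sqrt{e_v}\,\bar A_v$ for a $\delta$-flat $\bar A_v$, chosen arbitrarily when $e_v=0$. Moreover,

$$(A_vT^l)^TA_vT^l+\nu\sigma^2I\preceq(e_v+\eta)\big((\bar A_vT^l)^T\bar A_vT^l+\tau I\big).$$

By Lemma 4 and the Cauchy–Schwarz inequality,

$$\frac1\nu\sum_{v\text{ not peaked}}\frac1{e_v+\eta}\ge\frac{(1-\eta)^2}{1+\eta}.$$

Together with (8), (9) and property 3 of Lemma 3, these give

$$\mathrm{MMSE}(\sigma^2,\Phi)\ge\frac{(1-\eta)^3(1-2\eta)}{1+\eta}\;g(\tau)\,\frac{\sigma^2ns}m.\tag{10}$$

Finally, $1/\tau\ge K^{2(1-2\eta)/d}$. By Lemma 1, for small $\eta$ and large $K$, (10) gives case (b) in each of the three regimes. ∎

### E. Proof of Theorem 3

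*Part (i).* Take each $F_k$ with full column rank. As $\sigma\downarrow0$, the ratio $M(\sigma^2,\Phi^T\Phi)/\sigma^2$ increases to

$$\mathcal D(\Phi)=\sum_kp_k\operatorname{tr}\big[F_k^TF_k(F_k^T\Phi^T\Phi F_k)^{-1}\big]\in[0,\infty].$$

This is the normalized least-squares error of a decoder that knows the class. We claim that

$$\mathrm{MMSE}(\sigma^2,\Phi)/\sigma^2\to\mathcal D(\Phi)\quad\text{for almost every }\Phi.\tag{11}$$

The lower bound follows from (3). For the upper bound we classify and then reconstruct, as in [2].

Let $\mathcal A_j=\mu_j(x_2)+\operatorname{Im}\Sigma_j$. The linear span of $\mathcal A_j-x_1$ has dimension at most $s+1$. Let $\Omega$ be the largest value of $\|z\|^2/\|\Phi z\|^2$ over nonzero $z$ in any of these $K$ spans. For standard Gaussian $\Phi$, the inverse Wishart moment gives $\mathbb E\Omega\le K(s+1)/(m-s-2)$. By Fubini's theorem, $\Omega$ is integrable over $(x_1,x_2)$ for almost every $\Phi$. Fix such a $\Phi$, and write $w=\sigma w_0$.

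Let $\Delta_j=\operatorname{dist}(y,\Phi\mathcal A_j)$ and fix $t>0$. Among the classes with $\Delta_j\le\max\{t\sigma,\min_i\Delta_i\}$, choose one with $\mathcal A_j$ of least dimension. Output the least-squares point $\hat x\in\mathcal A_j$. Its residual is at most $\sigma\max\{t,\|w_0\|\}$, so

$$\|\hat x-x_1\|^2/\sigma^2\le4\Omega\max\{t,\|w_0\|\}^2.$$

Let $k$ be the true class. Almost surely, each $j$ satisfies either $\mathcal A_j\supseteq\mathcal A_k$ or $x_1\notin\mathcal A_j$. In the second case $\Phi x_1\notin\Phi\mathcal A_j$, because $\Omega<\infty$, and so $j$ is rejected for small $\sigma$. If $\|w_0\|\le t$, the decoder therefore uses $\mathcal A_k$ for all small $\sigma$. By the reverse Fatou lemma,

$$\limsup_{\sigma\to0}\frac{\mathrm{MMSE}(\sigma^2,\Phi)}{\sigma^2}\le\mathcal D(\Phi)+4\,\mathbb E\Omega\;\mathbb E\big[\|w_0\|^2\mathbf 1\{\|w_0\|>t\}\big].$$

Letting $t\to\infty$ proves (11).

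Since $\mathcal D$ is continuous where finite, (11) gives $\limsup\mathrm{MMSE}_{\rm d}^{\rm opt}/\sigma^2\le\min\mathcal D$, the minimum being over feasible kernels. Conversely, the continuous functions $M/\sigma^2$ increase to $\mathcal D$ on a compact set, so their minima tend to $\min\mathcal D$. Thus $\mathcal D^\star=\min\mathcal D$.

This value depends only on $(p_k,\Sigma_k)$. In Appendix D these are unchanged when $x_2$ is deleted, which proves the hardness claim.

For the algorithm, run Appendix B on the function $M$ with $\sigma^2=2^{-\rm poly}$. Its output satisfies

$$M(\sigma^2,\hat\Phi^T\hat\Phi)/\sigma^2\le\Gamma^+\min\{\mathcal D^\star,\ ns/m\}.$$

By (3), it follows that

$$\lambda_{\min}(F_k^T\hat\Phi^T\hat\Phi F_k)+\sigma^2\ge\frac{m\,p_k\,\lambda_{\min}(F_k^TF_k)}{\Gamma^+ns}.$$

The right side is at least $2^{-\rm poly}$ and does not depend on $\sigma$. If $\sigma$ was chosen small enough, the eigenvalue on the left exceeds $\sigma^2/\eta$, and then $\mathcal D(\hat\Phi)\le(1+\eta)\Gamma^+\mathcal D^\star$. A feasible random perturbation of size $2^{-\rm poly}$ costs another factor $1+\eta$ and makes (11) apply almost surely. Rescaling $\varepsilon$ finishes the proof.

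*Part (ii).* Take the model of Appendix D with $s=1$, so that the $F_k$ are vectors. Replace class $k$ by two equiprobable classes in which $x_1=F_k$ and $x_1=-F_k$, both with the previous law of $x_2$. The side information now reveals $k$ but not the sign.

The posterior variance of a sign lies between two and four times its posterior error probability. With $\mathsf Q$ the standard normal tail function, the MMSE therefore lies between two and four times

$$\frac1K\sum_k\|F_k\|^2\,\mathsf Q(\|\Phi F_k\|/\sigma).$$

In a YES instance, some feasible kernel has $\nu\|\Phi F_k\|^2\ge1-2\eta$ for all $k$.

In a NO instance, every feasible kernel has $\nu\|\Phi F_k\|^2\le1-3\eta$ for some $F_k\ne0$. Otherwise (8), (9) and Lemma 3 would bound the MMSE of the original model by $\frac{1+\eta}{1-3\eta}\sigma^2n/m$. For small $\eta$ this contradicts (10), since $g(\tau)\ge1+1/m$ for large $L$.

The function $e^{x^2/2}\mathsf Q(x)$ is decreasing, and the nonzero $\|F_k\|$ lie between $2^{-\rm poly}$ and $2^{\rm poly}$. The resulting bounds on (2) in the two cases thus differ by a factor of at least $2^{-\rm poly}\exp\big(\eta/(2\nu\sigma^2)\big)$. Take $1/\sigma^2$ to be a sufficiently high power of the input length. This lengthens the input only logarithmically and makes the factor exceed any prescribed $2^{\rm poly}$. ∎

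## VI. REFERENCES

[1] M.-Y. Chen, F. Renna, and M.R.D. Rodrigues, "Signal reconstruction in the presence of side information: The impact of projection kernel design," in *IEEE Int. Conf. Acoustics, Speech and Signal Process. (ICASSP)*, 2016.

[2] F. Renna, R. Calderbank, L. Carin, and M.R.D. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements," *IEEE Trans. Signal Process.*, vol. 62, no. 9, 2014.

[3] F. Renna, L. Wang, X. Yuan, J. Yang, G. Reeves, R. Calderbank, L. Carin, and M.R.D. Rodrigues, "Classification and reconstruction of high-dimensional signals from low-dimensional features in the presence of side information," *arXiv:1412.0614*, 2014.

[4] W.R. Carson, M. Chen, M.R.D. Rodrigues, R. Calderbank, and L. Carin, "Communications-inspired projection design with application to compressive sensing," *SIAM J. Imaging Sci.*, vol. 5, no. 4, 2012.

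[5] M.-Y. Chen, F. Renna, and M.R.D. Rodrigues, "On the design of linear projections for compressive sensing with side information," in *IEEE Int. Symp. Information Theory (ISIT)*, 2016.

[6] N.D. Sidiropoulos, T.N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, no. 6, 2006.

[7] Z.-Q. Luo, N.D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, no. 1, 2007.

[8] N. Halko, P.-G. Martinsson, and J.A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, 2011.

[9] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *ACM-SIAM Symp. Discrete Algorithms (SODA)*, 2012.

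[10] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *arXiv:1412.4413*, 2014.

[11] F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan, "On approximability of the permanent of PSD matrices," *arXiv:2404.10959*, 2024.

[12] A. Peregudin, "Sharp approximation thresholds for power means of common-subspace volumes," *arXiv:2610.39148*, 2026.

[13] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, no. 2, 1988.
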